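\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sech}{\operatorname{sech}}

\title{Online Balanced Experimental Design\\ with Adaptive Treatment Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online covariate balancing when the treatment probabilities may be revised in response to the experiment's own history. For a fixed probability, Arbour, Dimmery, Mai and Rao bounded the imbalance with a variance parameter logarithmic in the sample size. Recent discrepancy algorithms remove the logarithm for probabilities chosen in advance. We remove it for adaptively chosen probabilities, and we determine the price of adaptivity. Suppose the probability of either arm can be changed adaptively by a factor $\kappa$, and the design must leave each arm a $1-\rho$ fraction of its target probability at every step. Put $\gamma=\rho/\kappa$. For every sequence of covariates in the unit ball, our design makes the imbalance sub-exponential with parameters $O(1/\gamma)$ and $O(1/\log\frac1{1-\gamma})$, uniformly in the dimension and the sample size. Both parameters are optimal up to absolute constants for all $\kappa$ and $\rho$. The known sub-Gaussian bound is the endpoint $\gamma=1$, and it is unattainable elsewhere. The main tool is a dimension-free Poincar\'e inequality for a random walk with bounded feedback.
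\end{abstract}

\section{Introduction}
A randomized experiment is more precise when its treatment groups have similar covariates. If subjects arrive one at a time, this similarity has to be produced without seeing later subjects. \citet{arbour} showed how to do so in linear time. For a fixed treatment probability $q$, their main theorem states that the imbalance vector is sub-Gaussian with variance parameter $O(\log(n/\delta)/q)$ and sub-exponential with variance parameter $O(\log(n/\delta))$. Here $n$ is the sample size and $\delta$ is a failure probability. The algorithms of \citet{krr} and \citet{adenali} have since removed the logarithm and the failure event.

Experiments often have two further requirements, which these results do not address.

First, treatment probabilities change with the data. Response-adaptive trials favor the arm that is doing better \citep{hu}, and online platforms ramp a treatment up or down as outcomes come in. The probability for a new unit then depends on earlier assignments, and so on the internal state of the balancing algorithm. The input is no longer oblivious, even when the covariates are.

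Second, assignments should stay random given the past. A design that sometimes forces an assignment invites selection bias, which is the reason for using a biased coin \citep{efron}.

We give a design that meets both requirements, never fails, and has imbalance bounds free of the sample size and the dimension (Theorem~\ref{thm:main}). A matching lower bound shows that its variance and tail parameters have the best possible order at every level of adaptivity and randomization (Theorem~\ref{thm:lower}). It also shows that either requirement alone rules out a dimension-free sub-Gaussian guarantee.

The Gaussian invariant of the recent algorithms therefore has to be replaced. We write the imbalance as a sum of walks. Each is driven by noise whose law cannot be influenced by the choice of probabilities, and each is pulled toward the origin by a bounded $\tanh$ feedback. We then show that a step of such a walk, in any direction, preserves a Poincar\'e inequality with no loss in its constant.

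Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method} gives the algorithms, the theorems and their consequences for estimation. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}
\citet{harshaw} connected discrepancy to experimental design and bounded the variance of the offline Gram--Schmidt Walk design by a ridge regression loss. \citet{arbour} obtained an online counterpart from the self-balancing walk \citep{als,dwivedi}, at a logarithmic cost.

For signing a fixed sequence of vectors online, \citet{krr} achieved $O(1)$ sub-Gaussian prefix sums in exponential time. \citet{adenali} did so in linear time by coupling three walks of the kind introduced by \citet{lss}, each of which preserves a Gaussian law. The bit-by-bit rounding of \citet{lsv} carries this over to any probabilities fixed in advance (Lemma~\ref{lem:fixed}). We take from Aden-Ali the idea of writing the imbalance as a sum of dependent walks and analyzing only their marginal laws. We use his theorem as a subroutine at and near the endpoint $\gamma=1$, and nowhere else.

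In the clinical trials literature, \citet{cbara} and the preprint \citet{cara} combine covariate balancing with adaptive allocation targets. \citet{shift} and \citet{zhang} address the tendency of balancing rules to distort unequal allocation ratios. This line of work concerns stochastic arrivals in a fixed dimension. In control theory, \citet{ramponi} keep a fixed marginally stable system bounded in mean square with bounded inputs. We are not aware of an earlier bound for adaptive targets and arbitrary covariate sequences that is free of both $n$ and $d$.

Several of our tools are classical. The splitting of a coin flip into two uniform variables is subtractive dither \citep{schuchman}, and \citet{mao} study sums of dependent uniform variables in general. The proof of Lemma~\ref{lem:local} uses the IMS localization identity for Schr\"odinger operators \citep{cycon}. The passage from a Poincar\'e inequality to exponential tails follows \citet{gromov} and \citet{aida}.

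\section{Background and Problem Setting}
\label{sec:problem}
Unit $i$ has covariates $x_i\in\R^d$ with $\|x_i\|\le1$ and fixed potential outcomes $y_i(0),y_i(1)$. Norms are Euclidean. On arrival the unit is given a \emph{target probability} $q_i$, and the design must at once choose $Z_i\in\{0,1\}$. The observed outcome is $Y_i=y_i(Z_i)$. We write
\[
\eta_i=Z_i-q_i,\qquad w_i=\sum_{j\le i}\eta_jx_j ,
\]
and call $w_i$ the imbalance. The corresponding quantities in \citet{arbour} are twice ours. The letter $C$ denotes an absolute constant, which may change between occurrences.

\subsection{Robustness in sequential design}
Let $\F_{i-1}$ be generated by all random numbers the design has used before unit $i$, together with any outside randomness that is independent of the design's random numbers.

\begin{assumption}[Oblivious covariates, adaptive targets]
\label{ass}
The vectors $x_i$ and intervals $[\ell_i,r_i]\subset(0,1)$ are fixed in advance and revealed on arrival. For a known $\kappa\ge1$,
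\[
\max\Big\{\frac{r_i}{\ell_i},\frac{1-\ell_i}{1-r_i}\Big\}\le\kappa .
\]
The target $q_i$ is any $\F_{i-1}$-measurable variable with values in $[\ell_i,r_i]$.
\end{assumption}

The rule producing $q_i$ is unknown to the design. It may use past outcomes and even the design's internal state. The case $\kappa=1$ covers all probabilities fixed in advance, however small. Targets that range freely over $[q,1-q]$ have $\kappa=(1-q)/q$.

\begin{definition}[Overlap]
For $\rho\in(0,1]$, a design has \emph{$\rho$-overlap} if, for all $i$,
\[
\Pr(Z_i=1\mid\F_{i-1})\ge(1-\rho)q_i,\qquad \Pr(Z_i=0\mid\F_{i-1})\ge(1-\rho)(1-q_i).
\]
\end{definition}

The choice $\rho=1$ imposes nothing. Throughout, $\gamma=\rho/\kappa\in(0,1]$.

Exchanging the two arms of a unit and negating its covariates leaves $\eta_ix_i$ unchanged. We may therefore assume $\ell_i+r_i\le1$. The \emph{depth} $m_i$ is the least integer $m\ge0$ with $2^mr_i>1/6$. Thus $2^{m_i}r_i\le1/3$ whenever $m_i\ge1$.

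\section{Online Assignment of Treatments}
\label{sec:method}
\textbf{Balancing with bounded feedback.} For $s\ge1$ let
\[
h_s(y)=\frac{\tanh(y/s)}{8s}.
\]
Algorithm~\ref{alg:basic} keeps two walks whose sum is $w_i$. Each walk makes a small correction to the target. The noise $Z_i-p$ of the resulting coin is then divided into two parts, each uniform on $[-\frac12,\frac12]$ whatever the value of $p$. The targets affect the joint law of the walks, but not the law of either one.

\begin{algorithm}[ht]
\caption{Two-walk design with parameter $s\ge1$, for targets in $[\frac1{4s},1-\frac1{4s}]$.}
\label{alg:basic}
\begin{algorithmic}
\STATE $W^1,W^2\gets0$
\FOR{each arriving $(x_i,q_i)$}
\STATE $u^j\gets h_s(x_i^\top W^j)$ for $j=1,2$, and $p\gets q_i-u^1-u^2$
\STATE Draw $U$ uniformly from $[0,1)$ and assign $Z_i\gets\lfloor U+p\rfloor$
\STATE $\zeta^1\gets U-\frac12$ and $\zeta^2\gets\frac12-(U+p-Z_i)$
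\STATE $W^j\gets W^j+(\zeta^j-u^j)x_i$ for $j=1,2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A small target leaves little room for corrections. Algorithm~\ref{alg:thin} enlarges it first. At each level a fair coin either doubles the unit's probability or sets it to zero, and four walks absorb the noise of that coin. The noise is divided as follows. Given $\xi\in[-\frac12,\frac12]$, draw $U,V$ independently and uniformly from $[0,1)$, put $B=\lfloor U+\frac12+\xi\rfloor$, and let
\[
\textsc{Split}(\xi)=\Big(U+\xi-B,\ \tfrac12-U,\ \tfrac{V+B-1}2,\ \tfrac{B-V}2\Big).
\]
The four entries sum to $\xi$.

\begin{algorithm}[ht]
\caption{$\textsc{Thin}_\varepsilon(x_i,m,v)$, where $v\in[\varepsilon,\frac12-\varepsilon]$ if $m\ge1$. The walks $W^{k,j}$ start at $0$ and persist across units, and $s_k=\frac3{2\varepsilon}(\frac43)^k$.}
\label{alg:thin}
\begin{algorithmic}
\FOR{$k=m,m-1,\dots,1$}
\STATE $u^j\gets h_{s_k}(x_i^\top W^{k,j})$ for $j=1,\dots,4$, and $v\gets v-\sum_ju^j$
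\STATE Toss a fair coin $c_{i,k}\in\{\pm1\}$ and set $(\zeta^1,\dots,\zeta^4)\gets\textsc{Split}(c_{i,k}v)$
\STATE $W^{k,j}\gets W^{k,j}+(\zeta^j-u^j)x_i$ for $j=1,\dots,4$
\STATE If $c_{i,k}=-1$, stop and return $0$
\ENDFOR
\STATE Return $v$ (the unit \emph{survives})
\end{algorithmic}
\end{algorithm}

The \emph{thinned design} calls $\textsc{Thin}_{\gamma/12}(x_i,m_i,2^{m_i}q_i)$ for each unit. A surviving unit is assigned by Algorithm~\ref{alg:basic}, with $s=3/\gamma$ and the returned value as its target. Every other unit receives $Z_i=0$. A unit visits fewer than two levels on average, so the expected time per unit is $O(d)$.

\textbf{Notation.} Let $P_i$ be the orthogonal projection onto the span of $x_1,\dots,x_i$. We use the tail condition of \citet{arbour}.

\begin{definition}[Sub-exponential and sub-Gaussian]
A mean zero random vector $w$ is $(\nu,\alpha,P)$ \emph{sub-exponential} if $\E e^{w^\top u}\le e^{\nu^2\|Pu\|^2/2}$ for all $u$ with $\alpha\|Pu\|\le1$. When $\alpha=0$ it is $(\nu,P)$ \emph{sub-Gaussian}.
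\end{definition}

\begin{theorem}[Main]
\label{thm:main}
Let $\kappa\ge1$, $\rho\in(0,1]$ and $\gamma=\rho/\kappa$. Put
\[
\nu=\frac C\gamma,\qquad \alpha=\frac{C}{\log\frac1{1-\gamma}},
\]
with $\alpha=0$ at $\gamma=1$. There is an online design, which never fails and does not need to know $n$, such that the following hold under Assumption~\ref{ass}.
\begin{enumerate}
\item The design has $\rho$-overlap, and $\E Z_i=\E q_i$ for every $i$.
\item Every $w_i$ is mean zero and $(\nu,\alpha,P_i)$ sub-exponential.
\item For all $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{i\le n}|w_i^\top x_i|\le\nu\sqrt{2\log(2n/\delta)}+2\alpha\log(2n/\delta).
\]
\end{enumerate}
There is an absolute constant $\gamma_0<1$ such that for $\gamma\le\gamma_0$ the design is the thinned design, with expected time $O(d)$ per unit. For $\gamma>\gamma_0$, unit $i$ takes expected time $O(d\log(2i))$.
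\end{theorem}

\begin{remark}
Theorem~1 of \citet{arbour} concerns the case $\kappa=\rho=1$ with constant $q_i$. At $\gamma=1$ our statement gives a $(C,P_i)$ sub-Gaussian imbalance. That endpoint follows from \citet{adenali} by standard rounding. The new content is the range $\gamma<1$.
\end{remark}

Neither parameter can be improved by more than a constant factor. This remains true for designs that are biased, know $n$, and have unlimited computation.

\begin{theorem}[Optimality]
\label{thm:lower}
Fix $\kappa\ge1$ and $\rho\in(0,1]$, and let all intervals equal $[q,1-q]$ with $q=1/(1+\kappa)$. Suppose that a design with $\rho$-overlap is given for every $n$ and $d$. The hypotheses below are to hold for all $n$, $d$, $i\le n$, unit vectors $u$, and inputs satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item If $\E(w_i^\top u)^2\le\nu^2$, then $\nu\ge\dfrac1{8\rho q}\ge\dfrac1{8\gamma}$.
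\item If $\E e^{w_i^\top u/\alpha}\le M$ for some constants $\alpha>0$ and $M<\infty$, then $\alpha\ge\dfrac1{8\log\frac1{1-\gamma}}$.
\end{enumerate}
\end{theorem}

\subsection{Balance}
The analysis of the thinned design yields more than bounds on linear functions of $w_i$. A \emph{test function} is a bounded $C^1$ function with bounded gradient.

\begin{definition}[Regularity and scale]
A random vector $W$ is \emph{$s$-regular} if $W$ and $-W$ have the same law and
\[
\Var F(W)\le s^2\,\E\|\nabla F(W)\|^2
\]
for every test function $F$. A random vector has \emph{scale $S$} if it is a finite sum $\sum_jW_j$, where $W_j$ is $s_j$-regular conditionally on some $\sigma$-field $\mathcal G_j$ and the constants $s_j$ sum to at most $S$. The summands may be dependent.
\end{definition}

\begin{proposition}
\label{prop:balance}
For every $\gamma\in(0,1]$, the thinned design has $\rho$-overlap and $\E\eta_i=0$, and $w_i$ has scale $S=150/\gamma$. Consequently $\Cov(w_i)\preceq S^2P_i$, the vector $w_i$ is $(2S/\sqrt3,S,P_i)$ sub-exponential, and for each $i$, with probability at least $1-\delta$,
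\[
\|w_i\|\le S\big(\sqrt d+\log(2/\delta)\big).
\]
\end{proposition}

The corresponding bound of \citet{arbour}, for a fixed probability, has order $\sqrt{d\log(d/\delta)\log(n/\delta)}$.

\begin{remark}
For targets in $[q,1-q]$ with $\rho q\le1/4$, Algorithm~\ref{alg:basic} can be used alone with $s=1/(4\rho q)$. It has $\rho$-overlap and scale $1/(2\rho q)$ by Lemma~\ref{lem:basic}. Its standard deviation bound is then within a factor of $4$ of the lower bound in Theorem~\ref{thm:lower}.
\end{remark}

\subsection{Error bounds}
Following \citet{harshaw}, fix $\phi\in(0,1)$ and replace $x_i$ by $(\sqrt\phi\,e_i,\sqrt{1-\phi}\,x_i)\in\R^{n+d}$. Coordinate $i$ of every walk is zero when unit $i$ arrives and is never read again. The extra coordinates therefore need not be stored.

\begin{proposition}[Ridge connection]
\label{prop:ridge}
Let $\bar r_i=\min\{r_i,1-\ell_i\}$. With augmented covariates, the thinned design satisfies, for every fixed $\mu\in\R^n$,
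\[
\E\Big(\sum_{i\le n}\eta_i\mu_i\Big)^2\le\frac C{\gamma^2}\,\min_{\beta\in\R^d}\Big[\frac1\phi\sum_{i\le n}\bar r_i(\mu_i-x_i^\top\beta)^2+\frac{\|\beta\|^2}{1-\phi}\Big].
\]
\end{proposition}

When $\kappa=1$, the Horvitz--Thompson estimator of the sample average treatment effect has error $n^{-1}\sum_i\eta_i\mu_i$, where $\mu_i=y_i(1)/q_i+y_i(0)/(1-q_i)$. It is exactly unbiased. For constant $\rho$, Proposition~\ref{prop:ridge} removes the factor $\log(n/\delta)$ from the ridge bound of \citet{arbour}. It also multiplies each squared residual by $\min\{q_i,1-q_i\}$, which is the order of the variance of an independent assignment.

With adaptive targets that choice of $\mu$ is random, and we make no claim about the Horvitz--Thompson estimator. The proposition applies instead to the E-estimator of \citet{robins}. Let $N=\sum_iZ_i(1-q_i)$ and, when $N>0$, put
\[
\hat\tau=\frac1N\sum_i\eta_iY_i,\qquad \tau_N=\frac1N\sum_iZ_i(1-q_i)\big(y_i(1)-y_i(0)\big).
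\]
The estimand $\tau_N$ is a weighted average effect on the treated. Since $N(\hat\tau-\tau_N)=\sum_i\eta_iy_i(0)$, Proposition~\ref{prop:ridge} bounds the second moment of this quantity for every adaptive rule.

\subsection{Multiple Treatments}
Suppose there are $k\ge2$ arms, with adaptively chosen targets $q_{i,1},\dots,q_{i,k}\ge q$ that sum to one. Let $A_i$ denote the assigned arm.

\begin{proposition}
\label{prop:multi}
There is a design taking time $O(kd)$ per unit such that, for every arm $a$ and every $i$, $\Pr(A_i=a\mid\F_{i-1})\ge(1-\rho)q_{i,a}$ and $\sum_{j\le i}(\mathbf 1\{A_j=a\}-q_{j,a})x_j$ has scale $2/(\rho q)$.
\end{proposition}

\section{Conclusion}
Covariates can be balanced online, with no loss in the sample size or the dimension, while the treatment probabilities respond to the data and every assignment stays random. The cost is governed by the single ratio $\gamma$, and Theorems~\ref{thm:main} and~\ref{thm:lower} determine it up to absolute constants. Our results are theoretical. Apart from those for Algorithm~\ref{alg:basic}, the constants are large and we have not optimized them.

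\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that bounded feedback preserves regularity. We then analyze the thinned design, and finally treat $\gamma$ close to $1$.

\subsubsection*{The Poincar\'e invariant}
Bounded feedback barely contracts where $|x^\top W|$ is large, yet noise is still added there. The first lemma lets us pay for the noise only where the feedback is effective.

\begin{lemma}[Localization]
\label{lem:local}
Let $W$ be $s$-regular, let $\|x\|\le1$, and put $c(w)=\sech(x^\top w/s)$. For every test function $f$,
\[
\E f(W)^2\le s^2\,\E\|\nabla f(W)\|^2+2\,\E\big[c(W)^2f(W)^2\big].
\]
\end{lemma}
\begin{proof}
For $\varepsilon>0$ let $g(w)=\big(\frac12f(w)^2+\frac12f(-w)^2+\varepsilon\big)^{1/2}$. This is an even test function. By Cauchy--Schwarz,
\[
\|\nabla g(w)\|^2\le\tfrac12\|\nabla f(w)\|^2+\tfrac12\|\nabla f(-w)\|^2 .
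\]
Let $t(w)=\tanh(x^\top w/s)$. Then $c^2+t^2=1$, so $c\nabla c+t\nabla t=0$. Also $\|\nabla c\|^2+\|\nabla t\|^2=\|x\|^2c^2/s^2$. Hence
\[
\|\nabla(gc)\|^2+\|\nabla(gt)\|^2\le\|\nabla g\|^2+g^2c^2/s^2 .
\]
The function $gt$ is odd, so it has mean zero under the law of $W$. Applying regularity to $gc$ and $gt$ gives
\[
\E g^2=\Var(gc)+\Var(gt)+(\E gc)^2\le s^2\E\|\nabla g\|^2+2\,\E g^2c^2 .
\]
Use the symmetry of $W$ and the evenness of $c$, and let $\varepsilon\to0$.
\end{proof}

In the next lemma, $J$ indicates whether feedback is applied. Algorithms~\ref{alg:basic} and~\ref{alg:thin} have $J=1$.

\begin{lemma}[One step]
\label{lem:step}
Let $W$ be $s$-regular and $\|x\|\le1$. Let $(\zeta,J)\in\R\times\{0,1\}$ be independent of $W$ and have the same law as $(-\zeta,J)$. Let $\theta,K>0$ satisfy $2K\le\theta(2s-\theta)$. Suppose that for all $|u|\le\theta$ and all test functions $\Phi$ on $\R$,
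\begin{equation}
\label{eq:noise}
\Var\,\Phi(\zeta-Ju)\le K\,\E\big[J\,\Phi'(\zeta-Ju)^2\big].
\end{equation}
Put $h(y)=\theta\tanh(y/s)$. Then $W'=W+(\zeta-Jh(x^\top W))x$ is $s$-regular.
\end{lemma}
\begin{proof}
Negating $W$ and $\zeta$ negates $W'$, so $W'$ is symmetric. Fix a test function $F$ and write $\omega=(\zeta,J)$. Define
\[
G(w,\omega)=F\big(w+(\zeta-Jh(x^\top w))x\big),\qquad \bar G(w)=\E_\omega G(w,\omega).
\]
Then $\Var F(W')=\Var\,\bar G(W)+\E(G-\bar G)^2$. Apply regularity to $\bar G$. Apply Lemma~\ref{lem:local} to $G(\cdot,\omega)-\bar G$ for each $\omega$, and average over $\omega$. Because $\nabla\bar G=\E_\omega\nabla_wG$, the two gradient terms add up to $s^2\E\|\nabla_wG\|^2$. Thus
\[
\Var F(W')\le s^2\,\E\|\nabla_wG\|^2+2\,\E\big[c(W)^2\,\Var_\omega G(W,\omega)\big].
\]
Let $D=x^\top\nabla F(W')$. By \eqref{eq:noise} with $\Phi(z)=F(w+zx)$ and $u=h(x^\top w)$, the last term is at most $2K\,\E[c^2JD^2]$.

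Next, $\nabla_wG=\nabla F(W')-Jh'Dx$, where $h'=h'(x^\top W)=\theta c^2/s$. Using $\|x\|\le1$ and $c\le1$,
\begin{align*}
s^2\|\nabla_wG\|^2&=s^2\|\nabla F(W')\|^2-s^2\big(2h'-h'^2\|x\|^2\big)JD^2\\
&\le s^2\|\nabla F(W')\|^2-\theta(2s-\theta)\,c^2JD^2 .
\end{align*}
Since $2K\le\theta(2s-\theta)$, we obtain $\Var F(W')\le s^2\E\|\nabla F(W')\|^2$.
\end{proof}

\begin{lemma}[Uniform noise]
\label{lem:walk}
Let $s\ge1$, let the $x_i$ be fixed with $\|x_i\|\le1$, and let the $\zeta_i$ be independent and uniform on $[-\frac12,\frac12]$. Put $W_0=0$ and $W_i=W_{i-1}+(\zeta_i-h_s(x_i^\top W_{i-1}))x_i$. Then each $W_i$ is $s$-regular, and each coefficient $\zeta_i-h_s(x_i^\top W_{i-1})$ has mean zero.
\end{lemma}
\begin{proof}
The uniform law on a unit interval has Poincar\'e constant $1/\pi^2$ by Wirtinger's inequality. So \eqref{eq:noise} holds with $J=1$ and $K=1/\pi^2$. For $\theta=1/(8s)$ we have $\theta(2s-\theta)\ge15/64>2/\pi^2$. The zero vector is $s$-regular, so Lemma~\ref{lem:step} applies inductively. The coefficients have mean zero because $h_s$ is odd and $W_{i-1}$ is symmetric.
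\end{proof}

\begin{lemma}[Concentration]
\label{lem:conc}
Suppose $w\in\R^d$ has scale $S$ and lies in the range of a fixed orthogonal projection $P$. Then $\E w=0$, $\Cov(w)\preceq S^2P$, $w$ is $(2S/\sqrt3,S,P)$ sub-exponential, and $\E e^{\|w\|/S}\le2e^{\sqrt d}$.
\end{lemma}
\begin{proof}
First let $W$ be $1$-regular, and let $F$ be a $1$-Lipschitz test function. Put $M(\lambda)=\E e^{\lambda(F-\E F)}$. Regularity applied to $e^{\lambda(F-\E F)/2}$ gives $(1-\lambda^2/4)M(\lambda)\le M(\lambda/2)^2$. For $|\lambda|\le1$ it follows that
\[
\log M(\lambda)\le\lambda^2/3+2\log M(\lambda/2).
\]
Iterating, and using $2^k\log M(\lambda/2^k)\to0$, gives $\log M(\lambda)\le2\lambda^2/3$.

For a unit vector $u$, take $F(z)=N\tanh(u^\top z/N)$, which has mean zero, and let $N\to\infty$. Fatou's lemma gives $\E(u^\top W)^2\le1$ and $\E e^{\lambda u^\top W}\le e^{2\lambda^2/3}$ for $|\lambda|\le1$. In particular $\E\|W\|\le\sqrt d$. Taking $F(z)=N\tanh\big(\sqrt{\|z\|^2+N^{-2}}/N\big)$ then gives $\E e^{\|W\|}\le e^{\sqrt d+2/3}\le2e^{\sqrt d}$.

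These three bounds concern convex functions of $W$. The vector $w/S$ is a convex combination of conditionally $1$-regular vectors, so it satisfies them by Jensen's inequality. It has mean zero because each summand does. Finally, $w^\top u=w^\top Pu$ for all $u$.
\end{proof}

\subsubsection*{The thinned design}

\begin{lemma}
\label{lem:basic}
Run Algorithm~\ref{alg:basic} on fixed covariates and any targets in $[\frac1{4s},1-\frac1{4s}]$, each determined before the corresponding $U$ is drawn. Then $|p-q_i|\le1/(4s)$, $\E\eta_i=0$, and $w_i=W^1+W^2$ with both walks $s$-regular.
\end{lemma}
\begin{proof}
The first claim follows from $|h_s|\le1/(8s)$. Hence $p\in[0,1]$, and $Z_i$ is a coin with probability $p$. Since $\zeta^1+\zeta^2=Z_i-p$, the two coefficients $\zeta^j-u^j$ sum to $\eta_i$. Given everything before the draw, both $U$ and the fractional part $U+p-Z_i$ are uniform on $[0,1)$. For each fixed $j$, the successive values of $\zeta^j$ are therefore independent and uniform. Apply Lemma~\ref{lem:walk}.
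\end{proof}

\begin{lemma}[Thinning]
\label{lem:thin}
Let $0<\varepsilon\le1/4$. Call $\textsc{Thin}_\varepsilon(x_i,n_i,v_i)$ for $i=1,2,\dots$, with fixed $x_i,n_i$ and admissible $\F_{i-1}$-measurable $v_i$. Let $\hat v_i$ be the output. Unit $i$ survives with probability $2^{-n_i}$ given $\F_{i-1}$, and in that case $|\hat v_i-v_i|\le\varepsilon$. Each $\hat v_i-2^{-n_i}v_i$ has mean zero, and $\sum_{j\le i}(\hat v_j-2^{-n_j}v_j)x_j$ has scale $12/\varepsilon$.
\end{lemma}
\begin{proof}
Survival means that $n_i$ fresh coins all equal $+1$. The total correction to $v$ is at most $\sum_{k\ge1}1/(2s_k)=\varepsilon$. So $v\in[0,\frac12]$ whenever \textsc{Split} is called.

If $\xi$ has mean zero, each entry of $\textsc{Split}(\xi)$ is uniform on $[-\frac12,\frac12]$. For the first two entries this holds even given $\xi$. For the last two it holds because $B$ is independent of $V$ and $\Pr(B=1)=\frac12+\E\xi=\frac12$.

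Let $\mathcal C_k$ be generated by the coins $c_{i,l}$ with $l>k$, for all units, including future ones. Given $\mathcal C_k$, the set of units that reach level $k$ is fixed. Consider such a unit, and condition also on $\F_{i-1}$ and on its random numbers at higher levels. Then $v$ is fixed, while $c_{i,k}$ and the draws of \textsc{Split} are still fresh. So $c_{i,k}v$ has mean zero and each $\zeta^j$ is uniform. By Lemma~\ref{lem:walk}, each $W^{k,j}$ is $s_k$-regular given $\mathcal C_k$, and its coefficients have mean zero.

Say that a unit entering level $k$ has mass $2^{-k}v$. If $v'=v-\sum_ju^j$, it leaves with mass $2^{-k}(1+c_{i,k})v'$. The change is $2^{-k}\sum_j(\zeta^j-u^j)$, and these changes telescope to $\hat v_i-2^{-n_i}v_i$. The vector in the statement is thus $\sum_{k,j}2^{-k}W^{k,j}$, which has scale $\sum_{k\ge1}4\cdot2^{-k}s_k=12/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
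We have $2^{m_i}q_i\ge2^{m_i}r_i/\kappa>\gamma/6$. If $m_i\ge1$, then $2^{m_i}q_i\le1/3$. If $m_i=0$, then $1-q_i\ge\ell_i>\gamma/6$. So the inputs to \textsc{Thin} are admissible. The targets passed on lie in $[\gamma/12,1-\gamma/12]$, as Algorithm~\ref{alg:basic} requires for $s=3/\gamma$.

Given all the thinning coins, the set of survivors is fixed and Lemma~\ref{lem:basic} applies. Write $\eta_i=(Z_i-\hat v_i)+(\hat v_i-q_i)$. Lemmas~\ref{lem:basic} and~\ref{lem:thin} give $\E\eta_i=0$ and scale $6/\gamma+144/\gamma$. Moreover,
\[
|\Pr(Z_i=1\mid\F_{i-1})-q_i|\le2^{-m_i}\gamma/6\le\gamma r_i\le\rho\ell_i\le\rho\min\{q_i,1-q_i\},
\]
which gives $\rho$-overlap. The remaining claims follow from Lemma~\ref{lem:conc} and Markov's inequality.
\end{proof}

\subsubsection*{Lighter tails when $\gamma$ is close to one}
We use the following result \citep[Theorem~1 and equation~(5)]{adenali}. For any fixed vectors $x_i$ in the unit ball, an online algorithm with time $O(d)$ per step chooses signs $\sigma_i$ such that every $\sum_{j\le i}\sigma_jx_j$ is $(3,P_i)$ sub-Gaussian. Multiplying all signs by one independent fair sign makes each sign unbiased. The next lemma combines this with the rounding scheme of \citet{lsv}.

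\begin{lemma}[Fixed targets]
\label{lem:fixed}
For fixed $x_i$ and fixed $p_i\in[0,1]$, an online \emph{rounder} produces bits $B_i$ such that $\E B_i=p_i$ and $\sum_{j\le i}(B_j-p_j)x_j$ is $(4,P_i)$ sub-Gaussian. Step $i$ takes time $O(d\log(2i))$.
\end{lemma}
\begin{proof}
Let $n_i=\lceil\log_2i\rceil$. Round $p_i$, independently and without bias, to an adjacent multiple of $2^{-n_i}$. By Hoeffding's lemma, the error vector is sub-Gaussian with variance parameter at most $\sum_i1/(4i^2)<1$.

Then consider $k=n_i,\dots,1$. If the current value is an odd multiple of $2^{-k}$, give $x_i$ to the $k$th independent copy of the signing algorithm and add $2^{-k}$ times the sign. The final value is a bit. The input of copy $k$ depends only on the initial rounding and the copies with larger index. So copy $k$ contributes unbiased increments and a $(3\cdot2^{-k},P_i)$ sub-Gaussian vector. Sub-Gaussian parameters add by H\"older's inequality.
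\end{proof}

\begin{lemma}
\label{lem:near}
There is an absolute constant $\gamma_0<1$ such that parts 1 and 2 of Theorem~\ref{thm:main} can be achieved for $\gamma_0<\gamma<1$, in the stated time.
\end{lemma}
\begin{proof}
The idea is to move the adaptive part of the targets onto a rare random set of units, which are assigned by plain coin flips. The remaining units absorb the noise of those flips.

Let $\Delta=1-\gamma$, so that $r_i-\ell_i\le\Delta r_i$ and $1-\rho\le\Delta$. Choose an integer $t$ such that $a=2^{-t}$ lies in $[\sqrt\Delta,2\sqrt\Delta)$, and put $b=1/\log(1/a)$. Choose $\gamma_0$ so that $a\le e^{-20}$. Then $a\le b\le1/20$ and $b\le C/\log(1/\Delta)$.

\emph{First stage.} Define
\[
v_i=\frac18+\frac{2^{m_i}(q_i-\ell_i)}{4a^2}\in\Big[\frac18,\frac38\Big],\qquad
o_i=\ell_i-2^{-m_i}\Big(2b+\frac{a^2}2\Big)\in\Big[0,\frac12\Big].
\]
The ranges follow from $2^{m_i}(r_i-\ell_i)\le\Delta\le a^2$ and $(1-\Delta)2^{-m_i}/6\le\ell_i\le1/2$. The number $o_i$ is not random, and
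\[
q_i=o_i+8b\cdot2^{-m_i}\cdot\tfrac14+4a\cdot2^{-m_i-t}v_i .
\]
Process these three terms separately.
\begin{itemize}
\item Round $2o_i$ to a bit $B_i$ with a rounder $R_0$.
\item Let $\hat u_i$ be the output of $\textsc{Thin}_{1/8}(x_i,m_i,\frac14)$.
\item Let $\hat v_i$ be the output of a second instance, $\textsc{Thin}_{1/8}(x_i,m_i+t,v_i)$. It has its own walks and its own draws in \textsc{Split}, but its first $m_i$ coins are those of the first instance.
\end{itemize}
Let $H_i$ indicate that the last $t$ coins of the second instance all equal $+1$. These coins are defined whether or not the instance reaches them, so $\Pr(H_i=1)=a$. Put
\[
p_i=B_i/2+8b\hat u_i,\qquad g_i=4a\hat v_i .
\]
Then $p_i\in\{0\}\cup[b,\frac12+3b]$ and $g_i\in[0,2a]$. Also $g_i=0$ unless $p_i>0$ and $H_i=1$. The sequence $(p_i)$ does not depend on the adaptive choices.

By Lemmas~\ref{lem:thin} and~\ref{lem:fixed}, $p_i+g_i-q_i$ has mean zero. The vector $\sum_{j\le i}(p_j+g_j-q_j)x_j$ is the sum of a $(2,P_i)$ sub-Gaussian vector and a vector of scale $96(8b+4a)\le Cb$.

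\emph{Second stage.} Keep two more walks $W^1,W^2$, started at $0$, and two independent rounders $R_1,R_2$. Let $s=201b$ and $h(y)=b\tanh(y/s)$. If $p_i=0$, set $Z_i=0$ and do nothing else. Otherwise proceed as follows.
\begin{itemize}
\item If $H_i=1$, generate $Z_i,\zeta^1,\zeta^2$ as in Algorithm~\ref{alg:basic} with $p=p_i+g_i$. Set $J^1=J^2=0$.
\item If $H_i=0$, choose $j\in\{1,2\}$ uniformly. Obtain $Z_i$ from $R_j$ with target $p_i-h(x_i^\top W^j)\in[0,1]$. Set $J^j=1$, $J^{3-j}=0$ and $\zeta^1=\zeta^2=0$.
\end{itemize}
In both cases, draw an independent $\Lambda$ with Laplace density $f(z)=e^{-|z|/b}/(2b)$, and update
\[
W^j\gets W^j+\big((-1)^j\Lambda+\zeta^j-J^jh(x_i^\top W^j)\big)x_i,\qquad j=1,2.
\]
The two coefficients, together with the rounder's error if a rounder was used, sum to $Z_i-p_i-g_i$.

\emph{The walks are regular.} Let $\mathcal G$ be generated by all random numbers of $R_0,R_1,R_2$ and of the first thinning instance, for all units. It determines $(p_i)$. Fix $j$, and write $\zeta=(-1)^j\Lambda+\zeta^j$ and $J=J^j$. At a unit with $p_i>0$, the law of $(\zeta,J)$ given $\mathcal G$ and $\F_{i-1}$ is always the same. With probability $a$, $J=0$ and $\zeta$ is the sum of independent Laplace and uniform variables. Otherwise $J$ is a fair bit and $\zeta$ is an independent Laplace variable.

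For $|u|\le b$, the density of $\zeta-Ju$ is at most $(ae^{1/(2b)}+e)f\le4f$. Given $J=1$ it is at least $f/e$, and $\Pr(J=1)\ge1/4$. The Laplace law satisfies $\Var_f\Phi\le4b^2\E_f\Phi'^2$ \citep{bobkov}. Therefore
\[
\Var\,\Phi(\zeta-Ju)\le4\Var_f\Phi\le16b^2\E_f\Phi'^2\le64e\,b^2\,\E\big[J\Phi'(\zeta-Ju)^2\big].
\]
So \eqref{eq:noise} holds with $\theta=b$ and $K=200b^2$, and $2K=\theta(2s-\theta)$. By Lemma~\ref{lem:step}, $W^j$ is $s$-regular given $\mathcal G$ at all times. Its coefficients have mean zero by symmetry.

\emph{The rounders receive oblivious input.} The whole input of $R_j$ is a function of $(p_i)$ and of the pairs $(\zeta,J)$ driving $W^j$. The sequence $(p_i)$ is independent of the random numbers of $R_j$. Given $\mathcal G$, which includes those numbers, the driving pairs are independent with a fixed law. So the input of $R_j$ is independent of its random numbers, and Lemma~\ref{lem:fixed} applies conditionally on that input.

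\emph{Conclusion.} Adding the two stages gives $\E\eta_i=0$. It also writes $w_i$ as a $(10,P_i)$ sub-Gaussian vector plus a vector of scale $Cb$ in the range of $P_i$. By Lemma~\ref{lem:conc} and Cauchy--Schwarz, $w_i$ is $(C,Cb,P_i)$ sub-exponential.

For overlap, consider only outcomes with $H_i=1$. If the unit also survives the first thinning instance, then $p_i\ge b$. Hence
\[
\Pr(Z_i=1\mid\F_{i-1})\ge2^{-m_i}ab\ge\Delta q_i,\qquad
\Pr(Z_i=0\mid\F_{i-1})\ge a\big(\tfrac12-3b-2a\big)\ge\Delta .
\]
Since $\Delta\ge1-\rho$, the design has $\rho$-overlap. Apart from at most two calls to rounders, the expected time per unit is $O(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\gamma\le\gamma_0$ we have $\log\frac1{1-\gamma}\le C\gamma$, so Proposition~\ref{prop:balance} gives parts 1 and 2. For $\gamma_0<\gamma<1$, use Lemma~\ref{lem:near}. For $\gamma=1$ the targets are fixed and overlap is vacuous, so use Lemma~\ref{lem:fixed}. By part 2 and Chernoff's bound, $\Pr(|w_i^\top x_i|>\nu\sqrt{2L}+2\alpha L)\le2e^{-L}$. Part 3 follows from a union bound with $L=\log(2n/\delta)$.
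\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\varepsilon=\rho q$. The hypothesis of part 2 implies that of part 1 with $\nu^2=2M\alpha^2$, so we may assume the latter throughout.

By overlap, the conditional mean of $\eta_i$ is at least $-\varepsilon$ when the target is $q$, and at most $\varepsilon$ when it is $1-q$. We show that in high dimension the design must respect both limits even at target $1/2$. Otherwise the choice of targets can build up a bias along a hidden direction.

\emph{The input.} Fix $T$ and let $n=dT$. Divide the units into $d$ blocks of length $T$. For block $j$, draw $t_j\in\{1,\dots,T\}$ and $\sigma_j\in\{\pm1\}$ uniformly and independently. The first $t_j$ units of the block have covariate $e_j$, and the rest have covariate $0$. All targets are $1/2$, except possibly at position $t_j$.

We define that target by induction on $j$. Suppose the earlier blocks are followed by $T$ units with covariate $e_j$ and target $1/2$. Let $\mathbb P_j$ be the law of these $T$ assignments, averaged over everything in the earlier blocks. For $z\in\{0,1\}^{t-1}$ put
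\[
b_{j,t}(z)=\mathbb P_j(Z_t=1\mid Z_{<t}=z)-\tfrac12 ,
\]
with value $0$ if $z$ has probability zero. In the actual input, let $t=t_j$ and let $z$ be the earlier assignments in the block. The target at position $t$ is
\[
\begin{cases}
q&\text{if }\sigma_j=1\text{ and }b_{j,t}(z)<-\varepsilon,\\
1-q&\text{if }\sigma_j=-1\text{ and }b_{j,t}(z)>\varepsilon,\\
1/2&\text{otherwise.}
\end{cases}
\]
Given all the $t_j$ and $\sigma_j$, this input satisfies Assumption~\ref{ass}.

\emph{Some block has nearly bounded drift.} Given $t_j=t$ and $\sigma_j$, the history $z$ has its law under $\mathbb P_j$. If the target is left at $1/2$, the conditional mean of $\eta$ at position $t$ is $b_{j,t}(z)$. If it is changed, that mean moves in the direction $\sigma_j$ by at least $|b_{j,t}(z)|-\varepsilon$. Terms that do not depend on $\sigma_j$ cancel on averaging, so
\[
\E[\sigma_je_j^\top w_n]\ge\frac{D(\mathbb P_j)}{2T},\qquad
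D(\mathbb P)=\sum_{t=1}^T\sum_{z\in\{0,1\}^{t-1}}\Big(\big|\mathbb P(z1)-\tfrac12\mathbb P(z)\big|-\varepsilon\mathbb P(z)\Big)_+ .
\]
Here $\mathbb P(z)$ is the probability of the prefix $z$. On the other hand, conditioning on all $t_j,\sigma_j$ and using the second moment bound gives $\E[\sigma^\top w_n]\le\nu\sqrt d$. Hence $D(\mathbb P_j)\le2T\nu/\sqrt d$ for some $j$.

Let $d\to\infty$. The laws on $\{0,1\}^T$ form a compact set on which $D$ is continuous. A subsequence of the selected laws therefore converges to some $\mathbb P$ with $D(\mathbb P)=0$. Under $\mathbb P$, the walk $S_t=\sum_{l\le t}(Z_l-\frac12)$ has steps $\pm\frac12$ with conditional means in $[-\varepsilon,\varepsilon]$. Each $\mathbb P_j$ is a mixture of laws arising from inputs that satisfy Assumption~\ref{ass}, and in those inputs $S_t$ is coordinate $j$ of the imbalance. The assumed moment bounds thus hold for $S_t$ under $\mathbb P_j$, and hence under $\mathbb P$.

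\emph{Part 1.} We have $\E S_t^2-\E S_{t-1}^2\ge\frac14-2\varepsilon\E|S_{t-1}|\ge\frac14-2\varepsilon\nu$. So $\nu^2\ge T(\frac14-2\varepsilon\nu)$. Since $T$ is arbitrary, $\nu\ge1/(8\varepsilon)$. Also $\varepsilon\le\rho/(\rho+\kappa)=\gamma/(1+\gamma)\le\gamma$.

\emph{Part 2.} We may assume $\gamma<1$, so that $\varepsilon<1/2$. With $\lambda=1/\alpha$,
\[
M\ge\E e^{\lambda S_T}\ge\Big[\big(\tfrac12-\varepsilon\big)e^{\lambda/2}+\big(\tfrac12+\varepsilon\big)e^{-\lambda/2}\Big]^T .
\]
Since $T$ is arbitrary, the bracket is at most $1$. This forces
\[
e^{\lambda/2}\le\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{1+3\gamma}{1-\gamma}\le(1-\gamma)^{-4},
\]
so $\lambda\le8\log\frac1{1-\gamma}$. \qed

\subsection{Other Proofs}
\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Fix $\beta$ and let $L$ be the bracket in the statement. Let $X$ have rows $x_i^\top$, and put $u=\big((\mu-X\beta)/\sqrt\phi,\ \beta/\sqrt{1-\phi}\big)$. Regard the two walks of Algorithm~\ref{alg:basic} as level $0$. Then
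\[
\sum_i\eta_i\mu_i=\sum_{k\ge0}\sum_j2^{-k}u^\top W^{k,j}.
\]
Given $\mathcal C_k$, the walk $W^{k,j}$ is $s_k$-regular with $s_k=18(4/3)^k/\gamma$. Its $i$th coordinate vanishes unless unit $i$ reaches level $k$. That event is $\mathcal C_k$-measurable and has probability at most $2^{k-m_i}\le6\cdot2^k\bar r_i$. Apply Lemma~\ref{lem:conc} conditionally and average, to get $\E(u^\top W^{k,j})^2\le6\cdot2^ks_k^2L$. By Minkowski's inequality,
\[
\Big(\E\Big(\sum_i\eta_i\mu_i\Big)^2\Big)^{1/2}\le\frac{72\sqrt{6L}}\gamma\sum_{k\ge0}\Big(\frac4{3\sqrt2}\Big)^k\le\frac{C\sqrt L}\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Run $k-1$ copies of Algorithm~\ref{alg:basic} with $s=1/(2\rho q)\ge1$ and a common draw $U$ for each unit. Copy $a$ has target $q_{i,1}+\dots+q_{i,a}$, and its corrected probability $p_a$ is within $\rho q/2$ of this target. With $p_0=0$ and $p_k=1$, we get $p_a-p_{a-1}\ge(1-\rho)q_{i,a}\ge0$. The bits $\lfloor U+p_a\rfloor$ are therefore nondecreasing in $a$. Let $A_i$ be the first $a$ whose bit is $1$. Arm $a$ then has conditional probability $p_a-p_{a-1}$. Its imbalance is that of copy $a$ minus that of copy $a-1$, where the indices $0$ and $k$ contribute zero. By Lemma~\ref{lem:basic} it has scale $4s$.
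\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aden-Ali(2026)]{adenali} I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
\bibitem[Aida and Stroock(1994)]{aida} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1, 1994.
\bibitem[Alweiss et~al.(2021)]{als} R.~Alweiss, Y.~P. Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem[Arbour et~al.(2022)]{arbour} D.~Arbour, D.~Dimmery, T.~Mai and A.~Rao. Online balanced experimental design. arXiv:2203.02025, 2022.
\bibitem[arXiv:2612.21358(2026)]{cara} On the theory of covariate-adjusted response-adaptive designs in precision medicine. arXiv:2612.21358, 2026.
\bibitem[Bobkov and Ledoux(1997)]{bobkov} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 107, 1997.
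\bibitem[Cycon et~al.(1987)]{cycon} H.~L. Cycon, R.~G. Froese, W.~Kirsch and B.~Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem[Dwivedi and Mackey(2021)]{dwivedi} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{COLT}, 2021.
\bibitem[Efron(1971)]{efron} B.~Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58, 1971.
\bibitem[Fang and Ma(2026a)]{cbara} H.~Fang and W.~Ma. CBARA: Covariate-balanced-and-adjusted response-adaptive randomization. arXiv:2604.25565, 2026.
\bibitem[Fang and Ma(2026b)]{shift} H.~Fang and W.~Ma. A general (non-Markovian) framework for covariate adaptive randomization: Achieving balance while eliminating the shift. arXiv:2602.22648, 2026.
\bibitem[Gromov and Milman(1983)]{gromov} M.~Gromov and V.~D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 105, 1983.
\bibitem[Harshaw et~al.(2024)]{harshaw} C.~Harshaw, F.~S\"avje, D.~Spielman and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt Walk design. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
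\bibitem[Hu and Rosenberger(2006)]{hu} F.~Hu and W.~F. Rosenberger. \emph{The Theory of Response-Adaptive Randomization in Clinical Trials}. Wiley, 2006.
\bibitem[Kulkarni et~al.(2024)]{krr} J.~Kulkarni, V.~Reis and T.~Rothvoss. Optimal online discrepancy minimization. \emph{STOC}, 2024.
\bibitem[Liu et~al.(2022)]{lss} Y.~P. Liu, A.~Sah and M.~Sawhney. A Gaussian fixed point random walk. \emph{ITCS}, 2022.
\bibitem[Lov\'asz et~al.(1986)]{lsv} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.
\bibitem[Mao et~al.(2019)]{mao} T.~Mao, B.~Wang and R.~Wang. Sums of standard uniform random variables. \emph{J. Appl. Probab.}, 56, 2019.
\bibitem[Ramponi et~al.(2009)]{ramponi} F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem and J.~Lygeros. Attaining mean square boundedness of a marginally stable noisy linear system with a bounded control input. arXiv:0907.1436, 2009.
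\bibitem[Robins et~al.(1992)]{robins} J.~M. Robins, S.~D. Mark and W.~K. Newey. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics}, 48, 1992.
\bibitem[Schuchman(1964)]{schuchman} L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.}, 12, 1964.
\bibitem[Zhang(2026)]{zhang} L.-X. Zhang. Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760, 2026.
\end{thebibliography}

\end{document}
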